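\documentclass[reprint,twocolumn,aps,prl,notitlepage,nobibnotes]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\renewcommand{\L}{\mathcal L}
\renewcommand{\H}{\mathcal H}
\renewcommand{\P}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\fb}{{\rm fb}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Reversing quantum diffusions via conservation of purity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bompais, Gu\c{t}\u{a} and Garrahan
that a continuously measured quantum system, read backwards in time, is the
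same measured system under Hamiltonian feedback. One integration by parts
identifies the reverse drift. It\^o's rule for the identity $\psi^2=\psi$,
written in both directions of time, then shows that the change of drift is a
commutator, without evaluating any of its terms. The argument needs no
transition densities, Stratonovich calculus or Riemannian geometry. As a
separate complement, we show that the score appearing in the theorem exists
for every Hamiltonian, every set of coupling operators and every initial
ensemble.
\end{abstract}

\maketitle

\noindent
{\bf \em Introduction.}
A diffusion run backwards is, under suitable conditions, another diffusion,
with a drift corrected by the logarithmic gradient of its law
\cite{anderson,follmer,hp,mns,ccgl}. This correction, the score, is what a
generative diffusion model learns in order to turn noise into data
\cite{song}. For a quantum system there is a further question, namely whether
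the corrected drift can be produced by a physical operation.

Several diffusion-based schemes have been proposed for generating or
recovering quantum states \cite{zhang,liu,gabbassov}. The general answer for
homodyne measurement is due to Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg}:
a feedback Hamiltonian suffices. Their proof has two computational parts. The
first differentiates the Bayes formula for the reversed transition density.
The second evaluates the two diagonal blocks of each of the three terms in the
drift correction, and finds that they cancel. Vu and Rebentrost \cite{vr}
obtained the reverse dynamics independently, for heterodyne measurement, by
working on projective space. They reverse the Fokker--Planck equation on a
Riemannian manifold, pass to Stratonovich form, compute the Fubini--Study
divergence of the noise fields and return to It\^o form. A further argument
matches the outcome with the formula of Ref.~\cite{bgg}.

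Both routes go through densities. Those of Ref.~\cite{bgg} are singular and
are handled formally, while Ref.~\cite{vr} assumes a smooth positive density
on pure states. That assumption can fail, since measured systems are often
confined to smaller manifolds \cite{ser}.

Here we prove the theorem in three short steps which use only expectations
along trajectories. The first two are the classical duality argument for time
reversal \cite{follmer,hp,mns}. We claim no novelty for them, and give them in
full in a form which needs no density. The third replaces both the block
computation of Ref.~\cite{bgg} and the geometry of Ref.~\cite{vr} by the
subtraction of two copies of one identity. We also prove separately that the
score always exists, which the earlier derivations take for granted, and
illustrate the singular case with a qubit.

\bigskip
\noindent
{\bf \em Forward quantum diffusion and its score.}
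Let $\H$ be a Hilbert space of finite dimension. Its Hermitian operators form
a Euclidean space with $A\cdot B=\Tr(AB)$, and $\nabla$ is the gradient in
that space. The pure states, or rank-one orthogonal projectors, form a compact
subset $\P$. The forward process solves the stochastic Schr\"odinger equation
(SSE)
\begin{equation}
\label{eq:SSE}
d\psi_t=\L(\psi_t)\,dt+\sum_{m=1}^M\K_m(\psi_t)\,dW^m_t ,
\end{equation}
with independent Wiener processes $W^m$ and
\begin{align*}
\L(\psi)&=-i[H,\psi]+\D(\psi),\\
\D(\psi)&=\sum_{m}\Big(L_m\psi L_m^\dag-\tfrac12\{L_m^\dag L_m,\psi\}\Big),\\
\K_m(\psi)&=L_m\psi+\psi L_m^\dag-\Tr(L_m\psi+\psi L_m^\dag)\,\psi .
\end{align*}
The Hamiltonian $H$, the couplings $L_1,\dots,L_M$ and the initial law $\mu_0$
on $\P$ are arbitrary. The solution is a Markov process which stays in $\P$
\cite{bg}, and $\mu_t$ denotes its law at time $t$. The diffusion tensor is
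$D_{ij,hk}=\sum_m(\K_m)_{ij}(\K_m)_{hk}$, so that
\begin{equation*}
D\nabla f=\sum_m(\K_m\cdot\nabla f)\,\K_m ,
\end{equation*}
and $(\dv D)_{ij}=\sum_{h,k}\partial D_{ij,hk}/\partial\psi_{hk}$.

The law $\mu_t$ enters the reverse dynamics through the \emph{score field}
\begin{equation}
\label{eq:S}
S_t=\dv D+D\nabla\log\mu_t .
\end{equation}
Since $\mu_t$ is concentrated on $\P$, its derivatives are distributions, as
stipulated in Ref.~\cite{bgg}. Thus $D\nabla\log\mu_t$ is the density of
$D\nabla\mu_t$ with respect to $\mu_t$, and Eq.~\eqref{eq:S} says that
$S_t\,\mu_t=\dv(D\mu_t)$. Explicitly, $S$ is a measurable Hermitian-valued
function, with $\int_\epsilon^T\E\|S_t(\psi_t)\|\,dt<\infty$ for all
$\epsilon>0$, such that for almost every $t$
\begin{equation}
\label{eq:ibp}
\E\big[(D\nabla f)(\psi_t)\big]=-\E\big[f(\psi_t)\,S_t(\psi_t)\big]
\end{equation}
for all $C^1$ functions $f$. This determines $S$ almost everywhere along the
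trajectories.

\bigskip
\noindent
{\bf \em Reverse-time dynamics.}
The result to be proved is the following.

\begin{theorem}[Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg}]
\label{thm:main}
Let $(\psi_t)_{t\in[0,T]}$ solve Eq.~\eqref{eq:SSE} and put
$\tilde\psi_t=\psi_{T-t}$. On an extension of the probability space there are
independent Wiener processes $\tilde W^m$ such that
\begin{align}
d\tilde\psi_t={}&\Big(-i[H+H^\fb_t(\tilde\psi_t),\tilde\psi_t]
+\D(\tilde\psi_t)\Big)dt\nonumber\\
&+\sum_{m=1}^M\K_m(\tilde\psi_t)\,d\tilde W^m_t ,
\label{eq:reverse}
\end{align}
where the self-adjoint feedback Hamiltonian is given by
\begin{align}
H^\fb_t(\psi)&=-2H+i[X_t(\psi),\psi],\label{eq:Hfb}\\
X_t&=-2\D+\dv D+D\nabla\log\mu_{T-t}.\label{eq:X}
\end{align}
\end{theorem}

The solution of Eq.~\eqref{eq:reverse} is the reversed path itself, so the
equality in law holds for whole trajectories. The score may diverge at the
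final time when $\mu_0$ is singular. There the drift integral means its limit
as $t\uparrow T$, which we show to exist.

The proof, given in the Supplementary Material, rests on one observation.
Suppose that a process of projectors has noise coefficients $\K_m$ and drift
$B$. It\^o's rule for $\psi=\psi^2$ then gives
\begin{equation*}
B=B\psi+\psi B+\sum_m\K_m(\psi)^2 .
\end{equation*}
The forward and reversed processes visit the same states with the same noise
coefficients, so the last term drops out of the difference $Z$ of their
drifts. What remains is $Z=Z\psi+\psi Z$, and this makes $Z$ a commutator with
$\psi$. That last piece of linear algebra also appears in
Refs.~\cite{bgg,vr}, and Ref.~\cite{vr} obtains the condition by
differentiating $\psi^2=\psi$ along a smooth curve. The saving here comes from
differentiating along the two stochastic processes.

\bigskip
\noindent
{\bf \em Singular ensembles.}
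The statement of Theorem~\ref{thm:main} presupposes that the score field is
defined. If $\mu_t$ has a positive density on $\P$, smooth in $(t,\psi)$ for
$t>0$, this is ordinary integration by parts on $\P$. In fact no assumption is
needed.

\begin{proposition}
\label{prop:score}
The score field exists for all $H$, $L_1,\dots,L_M$ and $\mu_0$.
\end{proposition}

The reason is that the SSE moves states by the action of a matrix group, and
on that group H\"ormander's bracket condition \cite{hormander} holds
automatically. The idea that a measure solving a Kolmogorov equation is smooth
along orbits, however singular across them, is familiar from Garnett's work on
foliations \cite{garnett}. A reader who grants the existence of the score, as
Refs.~\cite{bgg,vr} do, can skip this proposition.

\bigskip
\noindent
{\bf \em Example.}
Take a qubit with $H=0$ and one coupling $L_1=\sigma_z$. Parametrise a
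meridian of the Bloch sphere by
$\psi(q)=\frac12(\mathds 1+x\sigma_x+z\sigma_z)$, with $x=1/\cosh 2q$ and
$z=\tanh 2q$, and start at $q=0$. On this meridian $\K_1=\psi'$ and
$\D=2z\psi'+\frac12\psi''$. Hence $\psi_t=\psi(q_t)$ with $dq=2z\,dt+dW$, and
$\mu_t$ has no density on the sphere.

The density of $q_t$ is proportional to $e^{-q^2/2t}\cosh 2q$, so
Eq.~\eqref{eq:ibp} gives $S_t=\psi''+(2z-q/t)\psi'$. Since
$i[\psi',\psi]=-x\sigma_y$, we find
\begin{equation*}
H^\fb_t=\Big(2z+\frac{q}{T-t}\Big)\,x\,\sigma_y .
\end{equation*}
Under this feedback $d\tilde q=-\tilde q\,dt/(T-t)+d\tilde W$. This is a
Brownian bridge, which returns the qubit to its initial state at time $T$.

\bigskip
\noindent
{\bf \em Outlook.}
The reverse drift is physically admissible because reversing a path changes
neither its purity nor its quadratic variation. Apart from the score, the proof
of Theorem~\ref{thm:main} uses only that the coefficients are smooth and
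preserve $\P$. It therefore applies equally to a forward dynamics which
already contains smooth state-dependent feedback, whenever the score exists.
It would be interesting to know whether Proposition~\ref{prop:score} extends
to that setting, where the group structure is lost.

\clearpage
\onecolumngrid

\begin{center}
\textbf{\large Supplementary Material for}\\
\vspace{0.5em}
\textbf{Reversing quantum diffusions via conservation of purity}
\end{center}

\section{Forward generator and standard tools}

The generator of Eq.~\eqref{eq:SSE} is
$\W f=\L\cdot\nabla f+\frac12\sum_m\nabla^2f[\K_m,\K_m]$. Sums over $m$ always
run from $1$ to $M$. Besides It\^o's formula we use two textbook facts, neither
of which requires the noise to be non-degenerate.

\smallskip
\noindent
\emph{Backward Kolmogorov equation} \cite{friedman}.
For an It\^o equation in Euclidean space with $C_c^\infty$ coefficients, and
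for $g\in C_c^\infty$, the function
$g_u(\psi)=\E[g(\psi_t)\mid\psi_u=\psi]$, $u\le t$, is of class $C^{1,2}$ and
satisfies $(\partial_u+\W)g_u=0$. This applies to the SSE, because cutting off
its coefficients outside a ball containing $\P$ does not change the process.

\smallskip
\noindent
\emph{Doob's representation} \cite{kallenberg}.
Let $N$ be a continuous vector-valued martingale with $N_0=0$ and quadratic
covariation $\int_0^t\sum_m k_m(u)\otimes k_m(u)\,du$, where the $k_m$ are
progressively measurable. Then $dN=\sum_mk_m\,d\tilde W^m$ for independent
Wiener processes $\tilde W^m$ on an extension of the filtered probability
space.

\section{Proof of the reversal theorem}

\paragraph{Step 1. The reverse drift.}
Fix $0<s<t\le T$ and $g\in C_c^\infty$. By the backward equation,
$d[g_u(\psi_u)]=\sum_m(\K_m\cdot\nabla g_u)(\psi_u)\,dW_u^m$. Apply the
product rule to $(\psi_u-\psi_s)\,g_u(\psi_u)$ on $[s,t]$. All integrands are
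bounded, so
\begin{align*}
\E\big[(\psi_t-\psi_s)\,g(\psi_t)\big]
&=\int_s^t\E\big[(g_u\L+D\nabla g_u)(\psi_u)\big]\,du\\
&=\int_s^t\E\big[g_u(\psi_u)\,(\L-S_u)(\psi_u)\big]\,du
=\E\Big[g(\psi_t)\int_s^t(\L-S_u)(\psi_u)\,du\Big].
\end{align*}
The second equality is Eq.~\eqref{eq:ibp}, and the third is the definition of
$g_u$. As $g$ is arbitrary,
\begin{equation*}
\psi_s-\psi_t-\int_s^t(S_u-\L)(\psi_u)\,du
\end{equation*}
has conditional mean zero given $\psi_t$. By the Markov property it also has
conditional mean zero given $(\psi_r)_{t\le r\le T}$. But this quantity is the
increment $N_{T-s}-N_{T-t}$ of
\begin{equation*}
N_t=\tilde\psi_t-\tilde\psi_0-\int_0^t(S_{T-u}-\L)(\tilde\psi_u)\,du ,
\qquad 0\le t<T .
\end{equation*}
Hence $N$ is a continuous martingale in the filtration of $\tilde\psi$.

\medskip
\paragraph{Step 2. The reverse noise.}
The quadratic covariation of a continuous semimartingale is the limit in
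probability of the sums $\sum\Delta\psi\otimes\Delta\psi$ over fine
partitions. These sums are the same for $\tilde\psi$ on $[0,t]$ as for $\psi$
on $[T-t,T]$. Therefore $\tilde\psi$, and with it $N$, has quadratic
covariation $\int_0^t\sum_m(\K_m\otimes\K_m)(\tilde\psi_u)\,du$. This is
bounded, so $N$ extends to a continuous martingale on $[0,T]$, and the drift
integral $\tilde\psi_t-\tilde\psi_0-N_t$ converges as $t\uparrow T$. Doob's
representation gives
\begin{equation}
\label{eq:raw}
d\tilde\psi_t=(S_{T-t}-\L)(\tilde\psi_t)\,dt
+\sum_m\K_m(\tilde\psi_t)\,d\tilde W^m_t .
\end{equation}

\medskip
\paragraph{Step 3. Purity makes the correction Hamiltonian.}
Both processes satisfy $\psi=\psi^2$, and hence
$d\psi=d\psi\,\psi+\psi\,d\psi+(d\psi)^2$. Compare the drifts on the two
sides, first for Eq.~\eqref{eq:SSE} and then for Eq.~\eqref{eq:raw}. Almost
surely, for almost every $t$, we obtain at the common state
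$\psi=\tilde\psi_t=\psi_{T-t}$
\begin{equation*}
B=B\psi+\psi B+\sum_m\K_m^2
\qquad\text{for both}\quad B=\L\quad\text{and}\quad B=S_{T-t}-\L .
\end{equation*}
The difference of the two drifts,
\begin{equation*}
Z=S_{T-t}-2\L=X_t+2i[H,\psi],
\end{equation*}
therefore satisfies $Z=Z\psi+\psi Z$. The commutator $[H,\psi]$ satisfies the
same linear relation, so $X_t=X_t\psi+\psi X_t$. Multiplying by $\psi$ gives
$\psi X_t\psi=0$, and then
\begin{equation*}
[[X_t,\psi],\psi]=X_t\psi-2\psi X_t\psi+\psi X_t=X_t .
\end{equation*}
Since $X_t$ is Hermitian, so is $H^\fb_t=-2H+i[X_t,\psi]$, and
\begin{equation*}
-i[H^\fb_t,\psi]=2i[H,\psi]+[[X_t,\psi],\psi]=Z .
\end{equation*}
The drift in Eq.~\eqref{eq:raw} is thus $\L+Z=-i[H+H_t^\fb,\psi]+\D$. This is
Eq.~\eqref{eq:reverse}, and Theorem~\ref{thm:main} is proved.
\hfill$\square$

\section{Complement: the score always exists}

This section proves Proposition~\ref{prop:score} and is independent of the
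previous one. We use H\"ormander's theorem \cite{hormander}: if smooth real
vector fields $A_0,\dots,A_M$ on a manifold, together with their iterated
brackets, span every tangent space, then every distributional solution of
$(A_0+\frac12\sum_mA_m^2)v=0$ is smooth.

Run the SSE for all $t\ge0$ and put $\nu(dt,d\psi)=dt\,\mu_t(d\psi)$. Fix
$0<a<b$. Test functions $f(t,\psi)$ are real, smooth and zero for $t$ outside a
compact subset of $(a,b)$, and $\|f\|$ is the supremum of $|f|$ on
$(a,b)\times\P$.

\medskip
\paragraph{Step 1. Linearisation.}
We first write the usual linear form of the SSE \cite{bg} at the level of
generators. Set $L_0=-iH-\frac12\sum_m(L_m^\dag L_m+L_m^2)$. For $0\le j\le M$
let $\V_j(\rho)=L_j\rho+\rho L_j^\dag$, and let $R_j=\V_j\cdot\nabla$ be the
derivative along the flow $\rho\mapsto e^{sL_j}\rho\,e^{sL_j^\dag}$. Then
$\L=\V_0+\frac12\sum_m\V_m\circ\V_m$ and
$\K_m(\psi)=\V_m(\psi)-\lambda_m\psi$, where $\lambda_m=\Tr\V_m(\psi)$. If $F$
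is smooth near $\P$ and homogeneous of degree one, Euler's identities
$\psi\cdot\nabla F=F$ and $\nabla^2F[\psi,\cdot\,]=0$ give
\begin{equation}
\label{eq:linear}
R_mF=\K_m\cdot\nabla F+\lambda_mF,
\qquad
\W F=\Big(R_0+\frac12\sum_mR_m^2\Big)F .
\end{equation}
To a test function $f$ we associate the homogeneous function
$F(t,\rho)=(\Tr\rho)\,f(t,\rho/\Tr\rho)$, defined for $\Tr\rho>0$. On $\P$ we
have $F=f$ and, as $\K_m$ is traceless there,
$\K_m\cdot\nabla F=\K_m\cdot\nabla f$.

\medskip
\paragraph{Step 2. An estimate on the group.}
Let $\Gamma$ be the connected Lie subgroup of $\R\times{\rm GL}(\H)$, with its
own manifold topology, whose real Lie algebra is generated by $A_0=(1,L_0)$ and
$A_m=(0,L_m)$. As left-invariant vector fields on $\Gamma$, these satisfy
H\"ormander's condition by construction. Choose a relatively compact open set
$O\subset\Gamma$ which contains the identity and the arcs $e^{sA_m}$,
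$|s|\le1$, $1\le m\le M$, and whose elements $\gamma=(\tau,G)$ all have
$|\tau|<a$. For $\gamma\in O$ define
\begin{equation*}
F_\gamma(t,\rho)=F(t+\tau,G\rho G^\dag),
\qquad
v_f(\gamma)=\int F_\gamma\,d\nu .
\end{equation*}
Then $|v_f(\gamma)|\le(b-a)\|G\|^2\|f\|$. Under the integral sign, $A_m$ acts
as $R_m$ and $A_0$ acts as $\partial_t+R_0$. Each $F_\gamma$ is homogeneous in
$\rho$ and compactly supported in $t>0$, so Eq.~\eqref{eq:linear} and It\^o's
formula give
\begin{equation*}
\Big(A_0+\frac12\sum_mA_m^2\Big)v_f(\gamma)
=\int_0^\infty\E\big[(\partial_t+\W)F_\gamma(t,\psi_t)\big]\,dt=0 .
\end{equation*}

The bounded continuous distributional solutions of this equation on $O$ form a
Banach space under the supremum norm, and they are smooth by H\"ormander's
theorem. Fix $m\ge1$. The map sending a solution $v$ to
$s\mapsto v(e^{sA_m})$ in $C^2[-1,1]$ has closed graph, since convergence in
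either space implies pointwise convergence. It is therefore bounded. Thus
$\varphi_f(s)=v_f(e^{sA_m})$ satisfies
\begin{equation}
\label{eq:bound}
\|\varphi_f\|_{C^2[-1,1]}\le C\|f\|,
\end{equation}
with $C$ independent of $f$.

\medskip
\paragraph{Step 3. Absolute continuity.}
By Eqs.~\eqref{eq:linear} and \eqref{eq:bound} and the Riesz representation
theorem,
\begin{equation*}
\ell(f):=\varphi_f'(0)=\int(\K_m\cdot\nabla f+\lambda_mf)\,d\nu
\end{equation*}
defines a finite signed measure $\ell$ on $(a,b)\times\P$. If $0\le f\le1$
then $\varphi_f\ge0$, and Taylor's formula for $\varphi_f(\pm s)$ gives
\begin{equation*}
s\,|\ell(f)|\le\int f\,d\nu+Cs^2,\qquad 0<s\le1 .
\end{equation*}
By approximation in $L^1(\nu+|\ell|)$, this also holds when $f$ is the
indicator of a Borel subset of $(a,b)\times\P$. Taking a $\nu$-null set and
letting $s\to0$ shows that $\ell\ll\nu$. The function
$\kappa_m=\lambda_m-d\ell/d\nu$ is then $\nu$-integrable on $(a,b)\times\P$,
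and
\begin{equation}
\label{eq:kappa}
\int\K_m\cdot\nabla f\,d\nu=-\int\kappa_mf\,d\nu .
\end{equation}
This identity determines $\kappa_m$ almost everywhere, so the definitions
agree as $(a,b)$ increases to $(0,\infty)$.

\medskip
\paragraph{Conclusion.}
Apply Eq.~\eqref{eq:kappa} to the components of $f\K_m$ and sum over $m$. This
gives
\begin{equation*}
\int D\nabla f\,d\nu=-\int fS\,d\nu ,
\qquad
S=\sum_m\big(\kappa_m\K_m+(\K_m\cdot\nabla)\K_m\big),
\end{equation*}
and $S$ is $\nu$-integrable on $[\epsilon,T]\times\P$ for every $\epsilon>0$.
Now take $f(t,\psi)=\chi(t)h(\psi)$, where $\chi\in C_c^\infty(0,\infty)$ and
$h$ is a polynomial with rational coefficients in fixed real coordinates.
Outside one null set of times, Eq.~\eqref{eq:ibp} holds for all these $h$. They
are dense in $C^1$ on a ball containing $\P$, so it holds for all $C^1$
functions.
\hfill$\square$

\end{document}
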